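# Risk Dominance in Discounted Stochastic Fictitious Play: A Proof by Reflection

Claude

*Autonomous unpublished manuscript*

In this paper I give a short proof of a theorem of Williams (2018): in a symmetric 2×2 coordination game with two stable perturbed equilibria, one on each side of 1/2, discounted stochastic fictitious play selects the risk dominant one. The payoff shocks may have any continuous distribution under which both actions always have positive probability. By reflecting escape paths, I show that entering the risk dominant equilibrium costs at most $2p$ times as much as leaving it, where $p<1/2$ is the belief that equates the mean payoffs of the two actions. For shocks with full support, including the normal and extreme value cases, I also show without large deviation theory that the invariant distribution of beliefs concentrates on this equilibrium as the gain vanishes.

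## 1. INTRODUCTION

Players who discount old observations never stop learning. If their payoffs are random, they occasionally leave one equilibrium for another, and one can ask where they spend most of their time. Williams (2018) studies this question for a discounted version of the stochastic fictitious play of Fudenberg and Kreps (1993). Adapting Freidlin and Wentzell (1998), he assigns a cost to each transition between equilibria and defines stochastic stability through these costs. His main selection result, Theorem 5.1, identifies the stochastically stable equilibrium of a symmetric 2×2 coordination game as the risk dominant one. This matches what Kandori, Mailath, and Rob (1993) and Young (1993) found for models with rare mutations.

The only proof of this theorem that I know is the original one.[^1] It restricts attention to paths on which the two players hold the same belief, derives a Hamilton–Jacobi equation for each transition cost, and argues that two implicitly defined solutions cannot cross.

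My proof needs none of these steps, because two minima can be compared without finding either. I take any path out of the risk dominant equilibrium and reflect it about the indifference belief $p$. Whenever the mean dynamics would do more than the reflected path requires, I follow them instead, which is free. One convexity inequality then shows that the new path costs at most $2p$ times as much as the old one. The argument applies in Williams's setting of two stable equilibria and one unstable one, for any continuous shock distribution that keeps choice probabilities strictly between zero and one. I explain below why this last condition cannot be dropped.

This comparison is the whole proof of the theorem, with stochastic stability defined as Williams defines it. He links the costs to long run behavior through two general large deviation theorems, which I neither use nor reprove. So that nothing rests on them, I add a separate elementary proof that the invariant distribution concentrates on the risk dominant equilibrium. This second result assumes shocks with full support, as in both of his specifications.

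The ideas have several precedents. Blume (2003) traced the selection of risk dominant equilibria in population games to a symmetry of the noise, and identity (2) below is a symmetry of that kind. Closest to my cost comparison is the asymmetry method of Pęski (2010), developed further by Newton (2021), which compares transitions of a finite state process with their mirror images. What I add is a reflection suited to continuous beliefs and an entropy cost, with a strict discount factor that does not depend on the noise. Sandholm and Staudigl (2018) take the other route in a large population model, computing costs exactly for logit choice in potential games. My argument for the invariant distribution borrows from concentration of measure. It propagates a bound on a product of two expectations one variable at a time, as in Maurey (1991) and Talagrand (1995).

Section 2 sets out the model. Section 3 states the selection theorem, and Section 4 treats the invariant distribution and gives an example. Section 5 contains closing remarks. Complete proofs are in Appendix A.

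[^1]: All references are to the version of January 18, 2018. I have not seen the later journal version.

## 2. THE LEARNING MODEL

### 2.1. Choices and Beliefs

Two players repeatedly play a symmetric game with two actions. A player who uses action $k$ against action $l$ receives $a_{kl}$ plus a shock attached to action $k$. Shocks are independent across actions, players, and dates, with a common continuous distribution function $F$. Each player sees his own shocks and best responds to his current belief. Let

$$
\kappa=a_{11}-a_{21}+a_{22}-a_{12}>0,\qquad p=\frac{a_{22}-a_{12}}{\kappa}.
$$

If a player assigns probability $x$ to his opponent using action 1, the mean payoff advantage of action 1 is $\kappa(x-p)$. He therefore chooses it with probability

$$
G(x)=D(\kappa(x-p)), \tag{1}
$$

where $D$ is the distribution function of the difference of two independent shocks. This formula defines a continuous nondecreasing function on all of $\mathbb R$. The difference of two shocks is symmetric about zero, so

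$$
G(2p-x)=1-G(x),\qquad\text{and in particular}\quad G(p)=\tfrac12. \tag{2}
$$

Throughout, $i\in\{1,2\}$ denotes a player and $j$ the other player. Let $\theta_{i,t}$ be the belief at date $t$ that player $i$ will use action 1, and let $\xi_{i,t}$ be the indicator that he does. With gain $\varepsilon\in(0,1)$, beliefs form a Markov chain on $[0,1]^2$:

$$
\theta_{i,t+1}=(1-\varepsilon)\theta_{i,t}+\varepsilon\xi_{i,t}. \tag{3}
$$

Given the past, the two indicators are independent and $\xi_{i,t}$ has mean $G(\theta_{j,t})$.

### 2.2. Stable Equilibria

The mean dynamics of (3) are

$$
\dot\theta_i=G(\theta_j)-\theta_i. \tag{4}
$$

As $G$ is nondecreasing, the rest points are the pairs $(x,x)$ with $G(x)=x$.

**Assumption 2.1.**

*(i) $G$ has exactly three fixed points, ordered as $\ell<m<\frac12<h$. The rest points $\bar\theta^1=(h,h)$ and $\bar\theta^2=(\ell,\ell)$ are stable, and $(m,m)$ is unstable.*

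*(ii) $0<G(x)<1$ for all $x\in[0,1]$.*

Part (i) is the setting of Williams's theorem, with the labeling in his equation (24). It requires $\kappa>0$, since otherwise the choice probability is nonincreasing and has one fixed point. Part (ii) is automatic for normal and extreme value shocks.

I use two consequences. Stability of $\bar\theta^1$ gives $G(x)>x$ on $(m,h)$ and $G(x)<x$ on $(h,1]$. Hence $G(m)<G(p)<G(\frac12)$, so $m<p<\frac12$. Moreover $G(2p-\ell)=1-\ell>2p-\ell$ by (2), so $2p-\ell<h$. Together with part (ii), this gives

$$
0<\ell<p<\tfrac12<h<1,\qquad \ell+h>2p. \tag{5}
$$

The inequality $p<\frac12$ says that action 1 is risk dominant in the sense of Harsanyi and Selten (1988). Thus $\bar\theta^1$ is the risk dominant equilibrium.

Second, $x<G(x)\le h$ on $[p,h)$ and $h\le G(x)<x$ on $(h,1]$. Therefore the continuous function $w(x)=(x-h)^2-(G(x)-h)^2$ satisfies

$$
w(h)=0,\qquad w(x)>0\quad\text{for } x\in[p,1],\ x\ne h. \tag{6}
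$$

## 3. ESCAPE COSTS AND RISK DOMINANCE

### 3.1. The Cost of a Transition

For $g\in(0,1)$ and $u\in[0,1]$, define the relative entropy

$$
I(u,g)=u\log\frac ug+(1-u)\log\frac{1-u}{1-g},
$$

and set $I(u,g)=\infty$ for $u\notin[0,1]$. Clearly $I(g,g)=0$ and $I(1-u,1-g)=I(u,g)$. Differentiating gives $I_u(g,g)=0$, $I_{uu}=1/(u(1-u))\ge4$, and $I_g=(g-u)/(g(1-g))$. So $I$ is convex in $u$, is decreasing in $g$ for $g\le u$, and satisfies $I(u,g)\ge2(u-g)^2$.

For beliefs to follow an absolutely continuous path $x:[0,T]\to[0,1]^2$, player $i$ must use action 1 with frequency $x_i+\dot x_i$ rather than $G(x_j)$. The cost of the path is

$$
S(T,x)=\int_0^T\sum_{i=1}^2 I\big(x_i+\dot x_i,\;G(x_j)\big)\,dt .
$$

Let $V_{12}$ be the infimum of $S(T,x)$ over all finite $T$ and all paths from $\bar\theta^1$ to $\bar\theta^2$. Define $V_{21}$ in the same way for the opposite direction. The equilibrium $\bar\theta^1$ is the unique *stochastically stable* equilibrium if $V_{21}<V_{12}$. These are the definitions in Williams's equations (13), (14), and (22) and his Definition 4.3, written out for two stable equilibria.

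### 3.2. The Selection Theorem

Suppose that frequencies $u_i$ carry beliefs along a path $x$ from $\bar\theta^1$ to $\bar\theta^2$. By (2), the choice probabilities at the reflected beliefs $2p-x_j$ are $1-G(x_j)$. There the opposite frequencies $1-u_i$ would cost exactly what the original ones did. But to keep up with the reflected beliefs, the players need only the lower frequencies $2p-u_i$. The difference $1-2p$ is what makes the return trip cheaper.

**Theorem 3.1.** *Under Assumption 2.1, both transition costs are finite, and*

$$
V_{21}\le 2p\,V_{12},\qquad V_{12}\ge(1-2p)^2 .
$$

*Hence $V_{12}-V_{21}\ge(1-2p)^3>0$, and the risk dominant equilibrium $\bar\theta^1$ is the unique stochastically stable equilibrium.*

The proof is in Appendix A.1. It treats all paths in the square, whether or not the players' beliefs agree along them.[^2]

Assumption 2.1(ii) excludes no case in which the conclusion could hold. If it fails, then $G(1)=1$, because $G(0)=0$ implies $G(1)\ge G(2p)=1$. Thus $h=1$. A finite cost path from $\bar\theta^2$ satisfies $1-x_i(t)\ge(1-\ell)e^{-t}$ and so never reaches $\bar\theta^1$. Then $V_{21}=\infty$, and $V_{21}<V_{12}$ is false.

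[^2]: This also bypasses two steps of the 2018 argument that I could not verify. The restriction to the diagonal is justified there by convexity of the running cost. That cost is convex in velocity, but not jointly in position and velocity: at zero velocity it vanishes at the three rest points and is positive between them. Also, equating the two solutions in Williams's (A.3) gives a relation of the form $A=B^c$, whereas his next display has $A=e^cB$.

## 4. THE INVARIANT DISTRIBUTION

### 4.1. A Direct Bound

The chain (3) has a compact state space and a weakly continuous transition law, so it has an invariant distribution. The next result applies to every such distribution and is independent of Theorem 3.1.

Suppose that $F$ is strictly increasing on $\mathbb R$, so that $G$ is too. Fix $b\in(p,\frac12)$ and define

$$
\Lambda=\min\left\{\frac{G(x)G(x')}{(1-G(x))(1-G(x'))}\;:\;x,x'\in[0,1],\ x+x'\ge2b\right\}. \tag{7}
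$$

On this compact set, $G(x')>G(2p-x)=1-G(x)$. Hence $\Lambda>1$.

The idea is to consider two copies of the process at once. As long as their beliefs sum to at least $2b$, a given player is at least $\Lambda$ times as likely to choose action 1 in both copies as to choose action 2 in both. Yet the sum can fall from 1 to $2b$ only if the second event occurs on the order of $1/\varepsilon$ times.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and that $F$ is strictly increasing on $\mathbb R$. For every $b\in(p,\frac12)$, every $\varepsilon\in(0,1)$, and every invariant distribution $\mu^\varepsilon$ of (3),*

$$
\mu^\varepsilon(\theta_i\le b)\le\Lambda^{-(1-2b)/(2\varepsilon)},\qquad i=1,2. \tag{8}
$$

*Moreover, the mass of $\mu^\varepsilon$ outside any fixed neighborhood of $\bar\theta^1$ is $O(\varepsilon)$ as $\varepsilon\to0$.*

The proof is in Appendix A.2. Since $\ell<m<b$, inequality (8) makes the mass near the other two rest points exponentially small. I do not claim that its exponent is sharp.

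### 4.2. An Example

In Williams's Example 3.1, the payoffs are $a_{11}=3$, $a_{12}=2$, $a_{21}=0$, and $a_{22}=4$. Thus $\kappa=5$ and $p=2/5$. For any shocks satisfying Assumption 2.1, Theorem 3.1 says that entering the risk dominant equilibrium costs at most $0.8$ times as much as leaving it. The six numerical ratios implied by his Table 1, which labels the equilibria in the opposite order, lie between $0.07$ and $0.42$.

With extreme value shocks of parameter $\lambda$, the odds are $G(x)/(1-G(x))=e^{\lambda\kappa(x-p)}$, so $\Lambda=e^{2\lambda\kappa(b-p)}$. Taking $b=0.45$, the bound in (8) becomes $\exp(-\lambda/(40\varepsilon))$.

## 5. CONCLUSION

In the symmetric 2×2 games considered here, selection of the risk dominant equilibrium comes from three facts. Choice probabilities increase with beliefs, they are symmetric about the indifference belief, and the cost of an unusual frequency of play is convex. These facts rank the two transition costs without identifying an optimal path. With full support shocks, the first two also locate the invariant distribution directly. Solving the control problem remains the way to obtain the exact transition costs.

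## APPENDIX A: Proofs

### A.1. PROOF OF THE SELECTION THEOREM

I use Carathéodory's existence theorem (Coddington and Levinson, 1955, Chapter 2). If $f(t,y)$ is measurable in $t$, continuous in $y$, and bounded in norm by $C(1+|y|)$, then from any initial point $\dot y=f(t,y)$ has a locally absolutely continuous solution on $[0,\infty)$. Statements involving time derivatives hold almost everywhere.

*Proof (Theorem 3.1).* **Reflection.** Let $x$ be a path of finite cost from $\bar\theta^1$ to $\bar\theta^2$ on $[0,T]$. Extend it at no cost by setting $x(t)=\bar\theta^2$ for $t>T$. Put $u_i=x_i+\dot x_i\in[0,1]$, and let $y$ solve

$$
y_i+\dot y_i=v_i,\qquad v_i=\max\{2p-u_i,\;G(y_j)\},\qquad y(0)=\bar\theta^2 .
$$

Since $v_i\in[0,1]$, the path $y$ stays in $[0,1]^2$. The function $e^t(x_i+y_i-2p)$ is positive at $t=0$ by (5), and its derivative is $e^t(u_i+v_i-2p)\ge0$. Together with (2), this shows that at all times and for both players,

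$$
y_i\ge2p-x_i,\qquad G(y_i)\ge1-G(x_i). \tag{A.1}
$$

**Cost.** Write $g=G(y_j)$. If $v_i=g$, then $I(v_i,g)=0$. Otherwise $g<v_i=2p-u_i<1-u_i$, and

$$
I(v_i,g)\;\le\;\frac{2p-u_i-g}{1-u_i-g}\,I(1-u_i,g)\;\le\;2p\,I\big(1-u_i,1-G(x_j)\big)\;=\;2p\,I\big(u_i,G(x_j)\big).
$$

The first inequality is convexity of $I(\cdot,g)$ between $g$ and $1-u_i$. The second holds because the fraction is at most $2p$, and because $1-G(x_j)\le g<1-u_i$ by (A.1). So over any time horizon, $y$ costs at most $2p\,S(T,x)$.

**Arrival.** For $t>T$ we have $x_i=u_i=\ell$. Then (A.1) gives $y_i\ge2p-\ell>p$ and $G(y_j)\ge1-\ell>2p-u_i$. Thus $y$ follows the mean dynamics (4) within $[p,1]^2$, and

$$
\frac{d}{dt}\sum_i(y_i-h)^2=\sum_i\Big[2(y_i-h)\big(G(y_j)-h\big)-2(y_i-h)^2\Big]\le-w(y_1)-w(y_2).
$$

The sum of squares cannot become negative, so by (6) the path $y$ comes arbitrarily close to $\bar\theta^1$. Stop at such a point and move to $\bar\theta^1$ at constant velocity in one unit of time. The cost of this segment tends to zero with its length, since $G$ is continuous and $I$ is continuous and zero at $(h,h)$. Hence $V_{21}\le2p\,S(T,x)$. Taking the infimum over $x$ gives $V_{21}\le2p\,V_{12}$.

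**The costs are finite and positive.** Moving slowly along the segment between the equilibria, in either direction, keeps $x_i+\dot x_i$ in $[0,1]$ and has finite cost.

For the lower bound, let $x$ be as above. Let $\tau$ be the first time that one of its coordinates, say $x_i$, equals $p$. Then

$$
p-\tfrac12=e^{-\tau}\big(h-\tfrac12\big)+\int_0^\tau e^{t-\tau}\big(u_i-\tfrac12\big)\,dt .
$$

We have $h>\frac12$, and $G(x_j)\ge\frac12$ on $[0,\tau]$. The Cauchy–Schwarz inequality and the bound $I(u,g)\ge2(u-g)^2$ therefore give

$$
\tfrac12-p\le\int_0^\tau e^{t-\tau}\big(G(x_j)-u_i\big)\,dt\le\left(\frac12\int_0^\tau\big(G(x_j)-u_i\big)^2dt\right)^{1/2}\le\tfrac12\sqrt{S(T,x)} .
$$

So $V_{12}\ge(1-2p)^2$. ∎

### A.2. PROOF OF THE BOUND ON THE INVARIANT DISTRIBUTION

**Lemma A.1.** *Let $C>0$ and $\Lambda\ge1$. Let $\xi,\xi'$ be indicator variables whose means satisfy $gg'\ge\Lambda(1-g)(1-g')$. If $f,\tilde f:\{0,1\}\to[0,\infty)$ satisfy*

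$$
f(k)\tilde f(k')\le C\Lambda^{(1-k)(1-k')}\qquad\text{for all }k,k'\in\{0,1\},
$$

*then $Ef(\xi)\,E\tilde f(\xi')\le C$.*

*Proof.* Rescale so that $C=1$, and put $s=f(0)\tilde f(0)\le\Lambda$. If $s\le1$, all four products are at most one and we are done. Otherwise, note that $s\,f(1)\tilde f(1)=f(0)\tilde f(1)\cdot f(1)\tilde f(0)\le1$. Expanding the product of expectations gives

$$
Ef(\xi)\,E\tilde f(\xi')\le1+(1-g)(1-g')(s-1)+gg'\Big(\frac1s-1\Big)
=1-\frac{s-1}{s}\big[gg'-s(1-g)(1-g')\big]\le1 .\qquad∎
$$

*Proof (Theorem 4.1).* **Two copies.** For $z,z'\in[0,1]^2$, put

$$
q_n(z)=P(\theta_{1,n}\le b\mid\theta_0=z),\qquad d(z,z')=\sum_i\max\{1-z_i-z_i',\,0\},\qquad r=1-2b .
$$

I claim that for all $n\ge0$ and all $z,z'$,

$$
q_n(z)\,q_n(z')\le\Lambda^{(d(z,z')-r)/\varepsilon}. \tag{A.2}
$$

This is trivial when $d(z,z')\ge r$. So suppose that $d(z,z')<r$, which implies $z_i+z_i'>2b$ for both $i$. For $n=0$, the left side is then zero.

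Assume (A.2) holds at $n$ for all pairs of states, and let $C$ be its right side at $(z,z')$. For $k\in\{0,1\}^2$, write $z[k]=(1-\varepsilon)z+\varepsilon k$. Since

$$
1-z[k]_i-z'[k']_i=(1-\varepsilon)(1-z_i-z_i')+\varepsilon(1-k_i-k_i'),
$$

we have $d(z[k],z'[k'])\le d(z,z')+\varepsilon\sum_i(1-k_i)(1-k_i')$. Therefore

$$
q_n(z[k])\,q_n(z'[k'])\le C\,\Lambda^{(1-k_1)(1-k_1')}\,\Lambda^{(1-k_2)(1-k_2')} .
$$

Hold $k_2,k_2'$ fixed and use Lemma A.1 to average over $k_1,k_1'$, with means $G(z_2),G(z_2')$. Use it again to average over $k_2,k_2'$, with means $G(z_1),G(z_1')$. Definition (7) supplies the condition on the means both times. The result is $q_{n+1}(z)q_{n+1}(z')\le C$, which proves (A.2).

**Stationarity.** Taking $z=z'\in[\frac12,1]^2$ gives $q_n(z)\le\Lambda^{-r/(2\varepsilon)}$ for every $n$. Choose $N$ with $(1-\varepsilon)^N\le\frac12$. From any state, both players use action 1 for the next $N$ periods with probability at least $G(0)^{2N}>0$, and this puts beliefs in $[\frac12,1]^2$. The first time $\tau$ that the chain is in this square is thus almost surely finite. If the chain starts from $\mu^\varepsilon$, the Markov property at $\tau$ gives

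$$
\mu^\varepsilon(\theta_1\le b)=P(\theta_{1,n}\le b)\le\Lambda^{-r/(2\varepsilon)}+P(\tau>n).
$$

Letting $n\to\infty$ proves (8) for $i=1$. The case $i=2$ is identical.

**Concentration.** Given the past, $\theta_{i,t+1}-h$ has mean $(1-\varepsilon)(\theta_{i,t}-h)+\varepsilon(G(\theta_{j,t})-h)$ and variance at most $\varepsilon^2/4$. By invariance and convexity of the square, expectations under $\mu^\varepsilon$ satisfy

$$
E(\theta_i-h)^2\le(1-\varepsilon)E(\theta_i-h)^2+\varepsilon E\big(G(\theta_j)-h\big)^2+\varepsilon^2/4 .
$$

Summing over $i$ yields $E[w(\theta_1)+w(\theta_2)]\le\varepsilon/2$.

Fix $\rho>0$. By (6), $w\ge0$ on $[b,1]$, and there is a $c>0$ such that $w(x)\ge c$ whenever $x\in[b,1]$ and $|x-h|\ge\rho$. Also $w\ge-1$ on $[0,b]$. Hence

$$
c\sum_i\mu^\varepsilon\big(\theta_i>b,\ |\theta_i-h|\ge\rho\big)\le\frac\varepsilon2+\sum_i\mu^\varepsilon(\theta_i\le b).
$$

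Combined with (8), this shows that $\mu^\varepsilon(\max_i|\theta_i-h|\ge\rho)=O(\varepsilon)$. ∎

## REFERENCES

1. Blume, Lawrence E. (2003) "How Noise Matters," *Games and Economic Behavior*, 44, 251-271.
2. Coddington, Earl A. and Norman Levinson (1955) *Theory of Ordinary Differential Equations*, McGraw-Hill, New York.
3. Freidlin, M.I. and A.D. Wentzell (1998) *Random Perturbations of Dynamical Systems*, Second Edition, Springer-Verlag, New York.
4. Fudenberg, Drew and David M. Kreps (1993) "Learning Mixed Equilibria," *Games and Economic Behavior*, 5, 320-367.
5. Harsanyi, John C. and Reinhard Selten (1988) *A General Theory of Equilibrium Selection in Games*, MIT Press, Cambridge.
6. Kandori, Michihiro, George Mailath and Rafael Rob (1993) "Learning, Mutation, and Long Run Equilibria in Games," *Econometrica*, 61, 29-56.
7. Maurey, Bernard (1991) "Some Deviation Inequalities," *Geometric and Functional Analysis*, 1, 188-197.
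8. Newton, Jonathan (2021) "Conventions under Heterogeneous Behavioural Rules," *Review of Economic Studies*, 88, 2094-2118.
9. Pęski, Marcin (2010) "Generalized Risk-Dominance and Asymmetric Dynamics," *Journal of Economic Theory*, 145, 216-248.
10. Sandholm, William H. and Mathias Staudigl (2018) "Sample Path Large Deviations for Stochastic Evolutionary Game Dynamics," *Mathematics of Operations Research*, 43, 1348-1377. arXiv:1511.07897.
11. Talagrand, Michel (1995) "Concentration of Measure and Isoperimetric Inequalities in Product Spaces," *Publications Mathématiques de l'IHÉS*, 81, 73-205.
12. Williams, Noah (2018) "Stochastic Stability in Discounted Stochastic Fictitious Play," manuscript, University of Wisconsin-Madison, revised January 18, 2018.
13. Young, H. Peyton (1993) "The Evolution of Conventions," *Econometrica*, 61, 57-84.
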